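# The Depth of Hypervolume Local Optima

Claude

*Autonomous unpublished manuscript*

## Local Conditions for Pareto Optimality and Applications to Simulated Annealing

**Abstract.** This article strengthens Fleischer's theorem that a population of $m$ solutions with maximum hypervolume consists of distinct Pareto optima, or contains all of them when $m$ is large enough. The setting is a finite problem with $n\ge2$ objectives, a reference point strictly worse than every solution, and any connected neighborhood structure in which one member moves at a time. Fleischer's conclusions are shown to hold for every population that cannot be improved without first giving up more than a fraction $1/m$ of its hypervolume. If the fraction exceeds $C_nm^{-1/(n-1)}$, the population is a global maximizer. The first threshold is exact, and the second is optimal up to a constant for each fixed $n$. This determines, up to a constant, the fastest logarithmic cooling schedule under which simulated annealing on the hypervolume converges on all such problems. A finite-time bound is also proved. For two objectives and fixed accuracy it is polynomial in $m$ and the number of feasible solutions.

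## 1 Introduction

This article studies the local optima of the hypervolume, the set function introduced by Zitzler and Thiele [2] for multi-objective optimization problems (MOPs). Its starting point is the main theorem of Fleischer [1], which may be paraphrased as follows:

> Let a finite MOP have $p$ Pareto optima. If $m<p$, any $m$ solutions of maximum hypervolume are distinct Pareto optima. If $m\ge p$, the hypervolume is maximal exactly when all $p$ Pareto optima are present.

Fleischer concluded that simulated annealing (SA) with the hypervolume as its objective converges to Pareto optima. His hypothesis, however, is global optimality, and the behavior of SA is governed by the *depth* of the other local optima: the amount of hypervolume that must be given up before a better population can be reached.

The results below determine the worst-case depth. They serve four purposes:

1. They weaken Fleischer's hypothesis. His conclusions hold once the depth exceeds a fraction $1/m$ of the current hypervolume.
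2. They give a necessary and sufficient condition for global optimality that also covers $m<p$: the depth must exceed a fraction $C_nm^{-1/(n-1)}$, where $C_n$ depends only on the number $n$ of objectives. This is the main result.
3. They show that $1/m$ cannot be lowered, and that $m^{-1/(n-1)}$ is the correct order for every fixed $n\ge2$.
4. They supply the cooling schedule for SA, together with a bound on its running time.

The upper bounds hold for arbitrary objective functions and every connected neighborhood structure. For fixed $n$, the barriers therefore become a vanishing fraction of the hypervolume as $m$ grows, however rugged the individual objectives are.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states the lemmas and the main results. Section 5 applies them to SA, and Section 6 lists open questions. The proofs are in the appendices.

## 2 Background

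### 2.1 Global Optima vs. Local Optima

One line of work after [1] describes the global maximizers more closely. For two objectives, Auger *et al.* [3] found their limiting density on smooth fronts, and Bringmann and Friedrich [4] bounded their approximation ratio.

A second line shows that these maximizers can be hard to reach. Zitzler, Thiele and Bader [5] exhibited a suboptimal population that no single exchange improves. Bringmann and Friedrich [6] proved that every archiving rule that never decreases the hypervolume can get stuck if it has fewer offspring than parents. They also showed that exchanges reach essentially half of the optimum. Some loss must therefore be accepted along the way, and the question is how much.

The closest earlier answer I know of is due to Ohsaka and Matsuoka [7, Theorem 5.1]. For a nonnegative monotone submodular function, they join any two sets of equal size by unrestricted single exchanges while keeping a fraction $\max\{1/2,(1-\kappa)^2\}$ of the smaller endpoint value. Here $\kappa$ is the total curvature, which can equal 1 for the hypervolume, so the general guarantee is $1/2$. For the hypervolume with fixed $n$, Theorem 1 replaces $1/2$ by $1-O(m^{-1/(n-1)})$, even when the moves are restricted to an arbitrary connected graph. Theorem 2 shows that this order is best possible.

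### 2.2 Computational Geometry and Markov Chains

Bringmann, Cabello and Emmerich [8] proved that choosing $m$ points of maximum hypervolume is NP-hard for $n=3$. They gave a separator-based exact algorithm for that case, and an approximation scheme for fixed $n$ based on an exponential grid. Chaplick *et al.* [9] used color-balanced separators to analyze local search for geometric coverage. These works concern algorithms and approximation ratios, and they do not bound depths.

Several known ideas are used below:

- Logarithmic coordinates play the role of the grid in [8].
- Lemma 3 adapts the separator argument of Smith and Wormald [10].
- Lemma 5 is the classical mountain-climbing theorem, with its parity proof (see [11]).
- Pairing each state on a path with a complementary state is the method of Jerrum and Sinclair [12].
- The lower bound imitates the critical droplets of the Ising model [13].

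The main new ingredients are Lemmas 4 and 6 and the construction in Theorem 2(b).

## 3 Mathematical Preliminaries and Definitions

Let $\mathcal X$ be a set of $s\ge2$ feasible solutions and let $\mathbf f:\mathcal X\to(0,\infty)^n$, with $n\ge2$. All objectives are maximized and the reference point is the origin. A minimized objective with a strict upper bound $M_i$ is brought to this form by passing to $M_i-f_i$. Vectors are compared coordinatewise. A vector in $\mathbf f(\mathcal X)$ is *Pareto optimal* if it is maximal in that set, and $p$ denotes the number of such vectors. Throughout,
$$N=n-1,\qquad \theta=1-\frac1N=\frac{n-2}{n-1}.$$

For multisets, $A+B$ adds multiplicities, $A-B$ subtracts them, and $A\cup B$ takes the larger one.

**Definition 1.** *For $y\in(0,\infty)^n$ let $D_y=\prod_i(0,y_i]$. For a finite multiset $A$ of solutions let $D_A=\bigcup_{x\in A}D_{\mathbf f(x)}$. The **hypervolume** of $A$ is $F(A)=\mu(D_A)$, where $\mu$ is Lebesgue measure. A **population** is a multiset of $m\ge1$ solutions, and $F^*$ is the largest hypervolume of a population.*

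**Definition 2.** *Let $G$ be any connected graph on $\mathcal X$. A **move** replaces one member of a population by a neighbor in $G$. A **path** is a sequence of populations joined by moves.*

Unrestricted exchanges correspond to a complete graph $G$. To *walk* a member to a solution $x$ means to move it along a shortest path of $G$ to $x$ while the other members stay fixed.

**Definition 3.** *If $F(A)<F^*$, the **depth** $d(A)$ of the population $A$ is the least $d\ge0$ for which some path from $A$ to a population of larger hypervolume satisfies $F\ge F(A)-d$ throughout. If $F(A)=F^*$, then $d(A)=\infty$.*

## 4 The Hypervolume Landscape

The goal of this section is to transform one population into another with little loss. The first two lemmas show that a few members can be released cheaply, and that released members travel at no further cost.

**Lemma 1.** *For $0\le k\le m$, every population $A$ contains a multiset $A^-$ of $m-k$ members with $F(A^-)\ge(1-k/m)F(A)$.*

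*Proof.* Assign each point of $D_A$ to the first member whose box contains it. Delete the $k$ members with the least assigned measure. ∎

**Lemma 2.** *Let a population contain the multiset $H$, and let $|H\cup H'|\le m$. Then fewer than $ms$ moves lead to a population containing $H\cup H'$, through populations that all contain $H$.*

*Proof.* While an element of $H\cup H'$ is missing, some member is in excess of $H\cup H'$. Walk it to a missing element. At most $m$ walks are needed. ∎

The released members will cover the seam between the part of the population that has been replaced and the part that has not. The next two lemmas give an order of replacement that keeps this seam small. Two points of $\mathbb Z^N$ are called *adjacent* if their $\ell_\infty$ distance is 1.

**Lemma 3.** *There is a constant $C$ depending only on $N$ with the following property. Let a finite set $U\subset\mathbb Z^N$ carry positive weights $\sigma_v$ with sum $\sigma$. Then $U$ has a linear order in which every initial segment $U'$ satisfies*
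$$\sum_{\substack{v\in U'\\ v\text{ adjacent to a point of }U\setminus U'}}\sigma_v^{\theta}\ \le\ C\sigma^\theta .$$

*Proof.* See Appendix A.1.

**Lemma 4. Ordering with Small Seams:** *There is a constant $\Gamma\ge1$ depending only on $n$ with the following property. For every $m\ge1$, each finite multiset $P$ of solutions can be listed, with equal members consecutive, so that every split of the list into an initial part $P'$ and a final part $P''$ admits a set $K\subseteq P$ with*
$$|K|\le\Gamma m^\theta,\qquad \mu\big((D_{P'}\cap D_{P''})\setminus D_K\big)\le\Gamma m^{-1/N}F(P).$$

*Proof.* See Appendix A.2.

Replacing members from one end of the list would not keep the population size fixed. Working with arcs of the list, read cyclically, solves this problem.

**Lemma 5.** *Let $r$ red and $r$ blue entries be arranged on a circle. There is a sequence of at most $(2r+1)^2$ arcs, from the empty arc to the whole circle, such that each arc has equally many entries of both colors and consecutive arcs differ in at most two entries.*

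*Proof.* See Appendix A.3.

From now on put
$$k=\min\{m,\lceil4\Gamma m^\theta\rceil+1\}\le6\Gamma m^\theta,\qquad \Delta=16\Gamma m^{-1/N}F^*. \tag{1}$$

**Lemma 6. Paired Paths:** *For every ordered pair $(A,B)$ of populations one can choose a simple path $\gamma_{AB}$ from $A$ to $B$ with at most $4m^3s$ moves, and a partner population $Z'$ for each $Z$ on $\gamma_{AB}$, so that:*

*(i) $F(Z)+F(Z')\ge F(A)+F(B)-\Delta$;*

*(ii) each pair $(Z,Z')$ arises from at most $4m^4s^{4k}$ pairs $(A,B)$.*

*Proof.* See Appendix A.4.

If $B$ is a maximizer, then $F(Z')\le F(B)$, so (i) gives $F(Z)\ge F(A)-\Delta$ along the whole path. This is the central step in the main result.

**Theorem 1.** *For each $n\ge2$ there is a constant $C_n$ such that the following hold for every MOP as in Section 3, every connected graph $G$, every $m\ge1$ and every population $A$.*

**(a)** *Suppose that $d(A)>F(A)/m$.*

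- **Case 1** $(m<p)$**:** *The objective vectors of the $m$ members of $A$ are Pareto optimal and pairwise distinct.*
- **Case 2** $(m\ge p)$**:** *All $p$ Pareto optimal vectors occur in $A$, and $F(A)=F^*$.*

**(b)** *The population $A$ is joined to any population $B$ by a path on which*
$$F\ \ge\ \big(1-C_nm^{-1/(n-1)}\big)\min\{F(A),F(B)\}.$$
*Consequently, $F(A)=F^*$ **if and only if** $d(A)>C_nm^{-1/(n-1)}F(A)$.*

*Proof.* See Appendix B.1.

Fleischer's theorem is the case $d(A)=\infty$ of part (a), together with the observation that a population containing all Pareto optimal vectors is a maximizer. The next theorem shows that both thresholds are best possible, the second up to its constant.

**Theorem 2.** *Let $n\ge2$.*

**(a)** *For every $m\ge1$ and $\delta<1/m$ there are an MOP, a connected graph and a population $A$ such that $d(A)>\delta F(A)$ and some member of $A$ is not Pareto optimal. One may take either $p=m$ or $p=m+1$.*

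**(b)** *There is $c_n>0$ such that, for every sufficiently large $m$, some MOP with $s=p<2m$ has a population $A$ of distinct Pareto optima with $F(A)<F^*$ and*
$$d(A)\ \ge\ c_nm^{-1/(n-1)}F^*$$
*for every connected graph $G$, including the complete graph.*

*Proof.* See Appendix B.2.

## 5 Annealing the Hypervolume

Consider the following form of SA, with temperatures $T_1,T_2,\dots>0$.

**Step $t$ of the Annealing Algorithm**

```
With probability 1/2, do nothing. Otherwise:
    draw a pair (x, x') of feasible solutions uniformly at random;
    if x is in A and xx' is an edge of G:
        B := A - x + x';
        set A := B with probability min{1, exp((F(B) - F(A)) / T_t)}.
```

Every move is proposed with probability $1/(2s^2)$, so the proposals are symmetric and irreducible. For such proposals on a finite state space, Hajek [14] proved the following. With $T_t=c/\ln(1+t)$ and $c>0$, SA converges in probability to the set of global optima if and only if $c$ is at least the largest depth of a state that is not globally optimal. Theorems 1 and 2 therefore give the cooling schedule directly.

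**Corollary to Theorems 1 and 2:** *With $T_t=c/\ln(1+t)$, the algorithm converges in probability to the set of maximizers if $c\ge C_nm^{-1/(n-1)}F^*$. When $m\ge p$, it suffices that $c\ge F^*/m$. On the problems of Theorem 2(b), convergence fails if $c<c_nm^{-1/(n-1)}F^*$.*

Any upper bound on $F^*$, such as the volume of a bounding box, can be used to choose a sufficient $c$.

### 5.1 Complexity of Annealing

Part (ii) of Lemma 6 yields a finite-time statement.

**Theorem 3.** *For each $n\ge2$ there is a constant $C_n'$ with the following property, for every MOP as in Section 3, every connected $G$ and every $m$. Let $0<\varepsilon\le1$ and $T^*=\varepsilon F^*/((m+2)\ln s)$. Run the algorithm from any population at a constant temperature $T\in[T^*/2,T^*]$. At each time*
$$t\ \ge\ (ms)^{C_n'\,m^{(n-2)/(n-1)}/\varepsilon},$$
*the current population has hypervolume at least $(1-\varepsilon)F^*$ with probability at least $1/2$.*

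*Proof.* See Appendix B.3.

For two objectives this is $(ms)^{O(1/\varepsilon)}$ steps. For every fixed $n$ and $\varepsilon$ the exponent is sublinear in $m$. The bound is stated in terms of the number $s$ of feasible solutions, and it is a guarantee for SA itself. When all objective vectors are listed explicitly, the approximation scheme of [8] is faster for fixed $\varepsilon$.

## 6 Future Research and Conclusion

This article replaced global maximality in Fleischer's theorem by a condition on depth. A relative depth above $1/m$ forces his conclusions, and a relative depth above $C_nm^{-1/(n-1)}$ forces global optimality. The first threshold is exact and the second has the right order for each fixed $n$.

The constant $C_n$ obtained here grows exponentially with $n$, so Theorem 1(b) is informative only when $m$ is large in terms of $n$. Its true dependence on $n$ is left open. So are the optimality of the exponent in Theorem 3 and the worst-case depth measured against the volume of a bounding box.

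# A Proofs of Lemmas

## A.1 Proof of Lemma 3

If $N=1$, use the natural order. The sum has at most one term and $\theta=0$, so $C=1$ works.

Let $N\ge2$. Put $\alpha=1/(5^N+1)$ and $C=5/(1-(1-\alpha)^\theta)$, and use induction on $|U|$, the empty set being trivial. We first partition $U$ into $S,U_1,U_2$ so that

- no point of $U_1$ is adjacent to a point of $U_2$;
- each $U_i$ has weight at most $(1-\alpha)\sigma$;
- $\sum_{v\in S}\sigma_v^\theta\le5\sigma^\theta$.

Give weight zero to the points outside $U$. Let $R\ge0$ be the least integer for which some $\ell_\infty$ ball $\mathcal B(v_0,R)$ of $\mathbb Z^N$ has weight at least $\alpha\sigma$. If $R=0$, take $S=\{v_0\}$, $U_1=\emptyset$ and $U_2=U\setminus S$.

If $R\ge1$, then $4R+1\le5(2R-1)$, so $5^N$ balls of radius $R-1$ cover $\mathcal B(v_0,2R)$. Its weight is therefore at most $5^N\alpha\sigma=(1-\alpha)\sigma$. By Hölder's inequality,
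$$\sum_{v\in\mathcal B(v_0,2R)}\sigma_v^\theta\le\sigma^\theta\big((4R+1)^N\big)^{1/N}\le5R\sigma^\theta .$$
Hence one of the $R$ spheres about $v_0$ with radii $R+1,\dots,2R$ contributes at most $5\sigma^\theta$. Let $S$, $U_1$ and $U_2$ be the parts of $U$ on, inside and outside this sphere. Since $U_1\subseteq\mathcal B(v_0,2R)$ and $U_2$ misses $\mathcal B(v_0,R)$, all three properties hold.

Both $U_i$ are proper subsets of $U$, so the induction hypothesis orders them. List $S$, then $U_1$, then $U_2$. An initial segment splits at most one $U_i$. Every point counted in the sum lies in $S$ or is counted for that split of $U_i$. The sum is thus at most $5\sigma^\theta+C(1-\alpha)^\theta\sigma^\theta=C\sigma^\theta$. ∎

## A.2 Proof of Lemma 4

Assume that $P$ is not empty.

**Directions and weights.** The *direction* of $y\in(0,\infty)^n$ is
$$u(y)=\big(\ln(y_1/y_n),\dots,\ln(y_N/y_n)\big)\in\mathbb R^N .$$
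For $u\in\mathbb R^N$ put
$$\xi(u)=(e^{u_1},\dots,e^{u_N},1),\qquad r(u)=\max_{x\in P}\min_i\frac{f_i(x)}{\xi_i(u)},\qquad q(u)=r(u)\xi(u).$$
Thus $q(u)$ is the largest point of $D_P$ with direction $u$. If $\|u-u'\|_\infty\le\epsilon$, then $\xi(u)\le e^\epsilon\xi(u')$ and $r(u)\le e^\epsilon r(u')$, so
$$q(u)\le e^{2\epsilon}q(u'). \tag{2}$$

Let $w(u)=\mu(D_{q(u)})=r(u)^ne^{u_1+\dots+u_N}$. The substitution $y=t\,\xi(u)$ has Jacobian $t^Ne^{u_1+\dots+u_N}$, which gives $F(P)=\frac1n\int w(u)\,du$.

Put $\lambda=F(P)/m$. For $v\in\mathbb Z^N$ put $Q_v=v+[0,1]^N$ and $\sigma_v=w(v)/\lambda>0$. By (2), $w(v)\le e^{2n}w(u)$ for $u\in Q_v$. Hence
$$\sum_v\sigma_v\le ne^{2n}m. \tag{3}$$

**Covering the shadow of a plate.** A *plate* of $v$ is a set $\Pi=Q_v\cap\{u_i=a\}$ with $v_i\le a\le v_i+1$. Its *shadow* is $E_\Pi=\bigcup_{u\in\Pi}D_{q(u)}$. We claim that some $K_\Pi\subseteq P$ satisfies
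$$|K_\Pi|\le2^N\sigma_v^\theta,\qquad\mu(E_\Pi\setminus D_{K_\Pi})\le e^{4n}\lambda\sigma_v^\theta. \tag{4}$$

By (2), $E_\Pi\subseteq D_{e^2q(v)}$, so $\mu(E_\Pi)\le e^{2n}\lambda\sigma_v$. If $\sigma_v\le1$, then $\sigma_v\le\sigma_v^\theta$ and $K_\Pi=\emptyset$ works.

If $\sigma_v>1$, let $g=\lceil\sigma_v^{1/N}\rceil$ and divide $\Pi$ into $g^{N-1}\le2^N\sigma_v^\theta$ cubes of side $1/g$. (For $N=1$ the plate is a single point.) Choose a point $u^j$ in each cube, and put into $K_\Pi$ a member of $P$ whose box contains $q(u^j)$. The set $H=\bigcup_jD_{q(u^j)}$ lies in $D_{K_\Pi}$, and (2) gives $H\subseteq E_\Pi\subseteq e^{2/g}H$. Therefore
$$\mu(E_\Pi\setminus D_{K_\Pi})\le(e^{2n/g}-1)\mu(H)\le\frac{e^{2n}}g\,e^{2n}\lambda\sigma_v\le e^{4n}\lambda\sigma_v^\theta .$$
This proves (4).

**The list.** For $x,x'\in P$, possibly equal, consider the two-segment curve from $\mathbf f(x)$ to $\mathbf f(x')$ through their coordinatewise minimum. It lies in $D_P$, and each of its points is at least as large as every point of $D_{\mathbf f(x)}\cap D_{\mathbf f(x')}$.

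The directions of the points on all these curves form a compact set. Let $U$ be the finite set of $v$ for which $Q_v$ meets it, and order $U$ by Lemma 3. Assign each $x\in P$ to the cube with index $\lfloor u(\mathbf f(x))\rfloor$. List $P$ by the order of the cubes, then by increasing $u_1(\mathbf f(x))$, and finally by a fixed order of $\mathcal X$.

**The seam.** Consider a split. If one part is empty, take $K=\emptyset$. Otherwise let $v^*$ be the cube index of the last member of $P'$, and let $a$ be the first coordinate of its direction. Let $U'$ and $U''$ be the parts of $U$ strictly before and strictly after $v^*$. The closed sets
$$W'=\bigcup_{v\in U'}Q_v\cup\big(Q_{v^*}\cap\{u_1\le a\}\big),\qquad W''=\bigcup_{v\in U''}Q_v\cup\big(Q_{v^*}\cap\{u_1\ge a\}\big)$$
contain the directions of $P'$ and of $P''$ respectively. Together they cover the directions of all the curves.

Let $S$ consist of $v^*$ and the points of $U'$ adjacent to a point of $U''$. Distinct cubes meet only in their facets, and only if their indices are adjacent. So $W'\cap W''$ is covered by the following plates: the $2N$ facets of each $Q_v$ with $v\in S$, and $Q_{v^*}\cap\{u_1=a\}$.

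Now let $y\in D_{\mathbf f(x)}\cap D_{\mathbf f(x')}$ with $x\in P'$ and $x'\in P''$. By connectedness, the curve from $\mathbf f(x)$ to $\mathbf f(x')$ has a point $y'$ whose direction lies in $W'\cap W''$. Then $y\le y'\le q(u(y'))$, so $y$ lies in the shadow of one of the plates.

Let $K$ be the union of the sets $K_\Pi$ over these plates. Lemma 3 and (3) give
$$\sum_{v\in S}\sigma_v^\theta\le(C+1)(ne^{2n}m)^\theta.$$
Each $v\in S$ has at most $2N+1$ of the plates, and $\lambda m^\theta=m^{-1/N}F(P)$. Summing (4) proves the lemma with $\Gamma=(2N+1)(C+1)ne^{6n}$. ∎

## A.3 Proof of Lemma 5

Assume $r\ge1$ and number the entries modulo $2r$. Choose $h:\mathbb Z\to\mathbb Z$ with $h(i)-h(i-1)$ equal to $1$ if entry $i$ is red and $-1$ if it is blue. Then $h$ has period $2r$. Let $h$ be maximal at $a$ and minimal at $b$, where $a<b<a+2r$.

Form a graph on the pairs $(i,j)$ with $a\le i\le b$, $\ b-2r\le j\le a$ and $h(i)=h(j)$. Join two pairs when both coordinates differ by exactly 1. The degree of $(i,j)$ is $i_+j_++i_-j_-$, where $i_\pm$ counts the steps from $i$ within its range that change $h$ by $\pm1$, and likewise for $j_\pm$.

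If neither index is an endpoint of its range, then $i_++i_-=j_++j_-=2$ and the degree is even. If one index is an endpoint, the common height is extreme and all steps change it in the same direction. The degree is then the product of the numbers of available steps, which is odd only if both indices are endpoints.

So $(a,a)$ and $(b,b-2r)$ are exactly the vertices of odd degree, and they must lie in the same component. Follow a simple path between them, and associate with $(i,j)$ the arc of entries $j+1,\dots,i$. This arc is balanced because $h(i)=h(j)$. ∎

## A.4 Proof of Lemma 6

Fix one list as in Lemma 4 for every multiset $P$.

**The path.** Use Lemma 1 to choose $A^-\subseteq A$ and $B^-\subseteq B$ with $m-k$ members each. In the list of $P=A^-+B^-$, color the entries so that the red ones form $A^-$ and the blue ones form $B^-$. Close the list into a circle and take the arcs of Lemma 5. If $k=m$, the list is empty and only the empty arc is used.

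For an arc $I$, let $H_I$ consist of the red entries outside $I$ and the blue entries inside $I$. Let $H_I'=P-H_I$. Both have $m-k$ members. The ends of $I$ define at most two splits of the list, and none if $I$ is empty or the whole circle. Let $K_I$ be the union of the sets that Lemma 4 supplies for these splits.

For consecutive arcs $I$ and $J$, which occur only when $k<m$,
$$|H_I\cup K_I\cup H_J\cup K_J|\le(m-k+1)+4\Gamma m^\theta\le m .$$
Lemma 2 therefore leads from any population containing $H_I\cup K_I$ to one containing $H_J\cup K_J$, keeping $H_I\cup K_I$ throughout. Start at $A\supseteq H_\emptyset=A^-$ and follow the arcs. This ends at a population containing $B^-$, and one more application of Lemma 2 reaches $B$ while keeping $B^-$.

There are at most $4m^2$ applications, hence at most $4m^3s$ moves. Erase the loops to obtain $\gamma_{AB}$. Every $Z$ on the path contains $H_I\cup K_I$ for one of the arcs $I$. Fix such an $I$, and let $Z'$ be any population containing $H_I'\cup K_I$.

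**Proof of (i).** Every point of $D_{A^-}\cup D_{B^-}$ lies in $D_Z\cup D_{Z'}$.

Let $E$ be the union of the sets $(D_{P'}\cap D_{P''})\setminus D_{K_I}$ over the splits defined by $I$. Since $F(P)\le2F^*$, Lemma 4 gives $\mu(E)\le4\Gamma m^{-1/N}F^*$.

Take $y\in(D_{A^-}\cap D_{B^-})\setminus E$. If $y\in D_{K_I}$, then $y\in D_Z\cap D_{Z'}$. Otherwise neither split separates two entries whose boxes contain $y$, so these entries lie all inside $I$ or all outside $I$. They include a red entry and a blue entry. One of these belongs to $H_I$ and the other to $H_I'$, so again $y\in D_Z\cap D_{Z'}$.

Adding the measures of the union and the intersection, and using Lemma 1,
$$F(Z)+F(Z')\ge F(A^-)+F(B^-)-\mu(E)\ge F(A)+F(B)-\frac{2k}mF^*-\mu(E).$$
By (1), the last two terms total at most $\Delta$.

**Proof of (ii).** Given $(Z,Z')$, specify the four multisets $Z-H_I$, $Z'-H_I'$, $A-A^-$ and $B-B^-$. Each has $k$ members, so there are at most $s^{4k}$ choices. They determine $H_I$ and $H_I'$, hence $P$ and its list. Next specify the positions of $I$, in at most $4m^2$ ways.

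If all copies of a solution lie outside $I$, its number of red copies is its multiplicity in $H_I$. If all lie inside $I$, this number is its multiplicity in $H_I'$. Equal members are consecutive, so at most two solutions have copies on both sides, and their red counts can be specified in at most $m^2$ ways. This determines $A^-$ and $B^-$, hence $A$ and $B$. ∎

# B Proofs of Theorems

## B.1 Proof of Theorem 1

**Part (a).** If $\mathbf f(x')$ is Pareto optimal and does not occur in $A$, then $F(A+x')>F(A)$. Indeed, each member of $A$ is strictly worse than $x'$ in some objective, so a small box just below $\mathbf f(x')$ misses $D_A$.

Suppose that $A$ omits some Pareto optimal vector and does not consist of distinct Pareto optimal vectors. We show that $d(A)\le F(A)/m$.

First suppose that the vector of some member $x$ is at most that of another member, possibly a duplicate. Then $F(A-x)=F(A)$. Walking $x$ to an omitted Pareto optimum loses nothing and ends with a strict gain, so $d(A)=0$.

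Otherwise the vectors are distinct, so some member $x$ is not Pareto optimal. Choose a Pareto optimal $\mathbf f(x')\ge\mathbf f(x)$. It does not occur in $A$, since we are not in the first situation. Thus
$$F(A-x+x')=F(A+x')>F(A).$$
By Lemma 1, some member $a$ has $F(A-a)\ge(1-1/m)F(A)$. Walk $a$ to $x'$. If $a\ne x$, then walk $x$ to $a$. During the first walk $A-a$ stays fixed. During the second, $A-a-x+x'$ stays fixed, and its dominated set contains $D_{A-a}$. The path ends at $A-x+x'$, so $d(A)\le F(A)/m$.

Hence, if $d(A)>F(A)/m$, then $A$ contains all $p$ Pareto optimal vectors or consists of $m$ distinct ones. In Case 1 the first alternative is impossible. In Case 2 the second alternative forces $m=p$ and implies the first, which gives $D_A=D_{\mathcal X}$ and $F(A)=F^*$.

**Part (b).** Put $C_n=32\Gamma$ and $\delta=C_nm^{-1/N}$, so that $\delta\ge1/m$. Assume $\delta<1$, since otherwise every path satisfies the bound. Fix a maximizer $B^*$. Paths can be reversed, so it suffices to join each $A$ to $B^*$ by a path with $F\ge(1-\delta)F(A)$.

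If $F(A)<F^*/2$, we use the standard exchange argument (compare [6]). Some $b\in B^*$ satisfies
$$\mu(D_{\mathbf f(b)}\setminus D_A)\ge\frac{F^*-F(A)}m>\frac{F(A)}m .$$
Choose a member $a$ with $F(A-a)\ge(1-1/m)F(A)$ and walk it to $b$. This keeps $F\ge(1-1/m)F(A)$ and ends with a strict gain. After finitely many such walks, possibly none, we reach a population $A_1$ with $F(A_1)\ge\max\{F(A),F^*/2\}$.

Continue along $\gamma_{A_1B^*}$. Since $F(Z')\le F^*$ and $\Delta=\delta F^*/2$, Lemma 6 gives
$$F(Z)\ge F(A_1)-\Delta\ge(1-\delta)F(A_1)\ge(1-\delta)F(A)$$
for every $Z$ on this path.

In particular, every non-maximizer has depth at most $\delta F(A)$, while maximizers have infinite depth. ∎

## B.2 Proof of Theorem 2

**Part (a).** Identify solutions with their objective vectors. For large $t$ let $a_j=(t^j,t^{-j},1,\dots,1)$. The feasible solutions are $a_1,\dots,a_m$, the vector $2a_1$, and $o=(t^{-m},\dots,t^{-m})$. Then $p=m$, and including $a_{m+1}$ as well gives $p=m+1$. Let $G$ be the star with center $o$, and let $A=\{a_1,\dots,a_m\}$. Its member $a_1$ is not Pareto optimal.

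The boxes $D_{a_j}$ have measure 1, and their pairwise intersections have measure at most $1/t$. Every move from $A$ replaces a member by $o$. As $t\to\infty$, we have $F(A)\to m$, while the hypervolume after any move tends to $m-1$. So $d(A)>\delta F(A)$ for large $t$.

**Part (b).** Implied constants in this proof depend only on $n$.

*The lattice.* For $z\in\mathbb Z^n$, call $\sum_iz_i$ its *level* and $\sum_i iz_i\bmod n$ its *class*. Put $2^z=(2^{z_1},\dots,2^{z_n})$ and $\tau=2^{-n}$. The *cell* of $z$ is $\prod_i(2^{z_i-1},2^{z_i}]$. It has measure $\tau$ at level $0$ and $\tau/2$ at level $-1$. The box $D_{2^a}$ is the disjoint union of the cells of all $z\le a$, and it has measure 1 if $a$ has level 0.

Let $e_1,\dots,e_n$ be the unit vectors, with $e_{n+1}=e_1$. The vectors $g_i=e_{i+1}-e_i$, for $1\le i\le n$, have level 0 and class 1. The vectors $t_i=g_i-g_n$, for $1\le i\le N$, have level 0 and class 0. They are linearly independent, because every linear relation among the $g_i$ is a multiple of $\sum_ig_i=0$. Write
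$$\Lambda[j,j']=\Big\{\sum_{i=1}^Nk_it_i:\ k_i\in\mathbb Z,\ j\le k_i\le j'\Big\}.$$

*The problem.* Define the integer $L$ by $(L+1)^N\le m<(L+2)^N$. Choose a set $A$ of size $m$ with $\Lambda[0,L]\subseteq A\subseteq\Lambda[0,L+1]$, and put $B=g_n+\Lambda[1,L]$. The points of $A$ have class 0, those of $B$ have class 1, and
$$b-g_i\in A\qquad\text{for all }b\in B,\ 1\le i\le n. \tag{5}$$

Let $\eta=2(m-L^N)/(\tau L^N)$. Then $0<\eta=O(1/L)$, and we take $m$ so large that $\eta\le\tau/4$. The feasible set is $A\cup B$. For $a\in A$ let $\mathbf f(a)=2^a$. For $b\in B$ let $\mathbf f(b)$ be $2^b$ with its first coordinate stretched by the factor $1+\eta$.

Of two distinct points of level 0, each exceeds the other in some coordinate. Since $1+\eta<2$, all objective vectors are distinct and Pareto optimal. Thus $s=p<2m$. Also $F^*\le2m$.

*The population $A$ is not a maximizer.* Let $\varphi=F(\Lambda[1,L])$. Then $\varphi\ge\tau L^N$ and $F(A)\le\varphi+m-L^N$. Coordinatewise multiplication by $2^{g_n}$ preserves measure, so
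$$F(B)=(1+\eta)\varphi\ge\varphi+2(m-L^N)>F(A).$$
As $|B|\le m$, this gives $F(A)<F^*$.

*The cost of a mixture.* For a population $Z$, let $V$ be the set of points of $B$ present in $Z$, and let $Y$ be the set of points of $A$ absent from $Z$. Then $|V|\le|Y|$. If $V=\emptyset$, then $F(Z)\le F(A)$, so assume $V\ne\emptyset$.

Undoing the stretch lowers $F(Z)$ by at most $\eta|V|$. After this, compare the cells covered by $Z$ with those covered by $A$.

- If $z\le b\in B$ and $z\ne b$, then $z\le b-e_{i+1}\le b-g_i$ for some $i$. By (5), $A$ covers this cell. So the only cells gained are those of the points of $V$, with total measure $\tau|V|$.
- The cells of the points of $Y$ are lost, with total measure $\tau|Y|\ge\tau|V|$.
- Let $a\in Y$. The points of level 0 above $a-e_i$ are the $n$ points $a-e_i+e_j$, one in each class. The one of class 0 is $a$, and the one of class 1 is $a+g_i$. So the cell of $a-e_i$ is lost unless $a+g_i\in V$. Distinct pairs $(a,i)$ give distinct cells.

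Consequently,
$$F(Z)-F(A)\le\eta|V|-\frac\tau2\sum_{i=1}^n|(Y+g_i)\setminus V|. \tag{6}$$

The Loomis–Whitney inequality [16] states that a finite nonempty $Y\subset\mathbb Z^N$ satisfies $|Y|^{N-1}\le\prod_i\ell_i$, where $\ell_i$ counts the lines in the $i$th coordinate direction that meet $Y$. Apply it in the basis $t_1,\dots,t_N$. For some $i\le N$, at least $|Y|^\theta$ lines in direction $t_i$ meet $Y$. The last point of $Y$ on each such line gives a point of $(Y+t_i)\setminus Y$. Translating by $g_n$,
$$|Y|^\theta\le|(Y+g_i)\setminus(Y+g_n)|\le|(Y+g_i)\setminus V|+|V\setminus(Y+g_n)| .$$
Since $|V|\le|Y|$, the last term is at most $|(Y+g_n)\setminus V|$. Thus (6) yields
$$F(Z)-F(A)\le\eta|V|-\frac\tau2|V|^\theta. \tag{7}$$

*The barrier.* Let $j_0=\lfloor(\tau/(4\eta))^N\rfloor\ge1$. For $1\le|V|\le j_0$, the right side of (7) is at most $-\frac\tau4|V|^\theta$. Hence every population better than $A$ has $|V|>j_0$.

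A move changes $|V|$ by at most 1, whatever the graph $G$. So every path from $A$ to a better population passes through $|V|=j_0$, and $d(A)\ge\frac\tau4j_0^\theta$. Finally $j_0=\Omega(L^N)=\Omega(m)$ and $F^*\le2m$, which gives $d(A)=\Omega(m^{-1/N}F^*)$. ∎

## B.3 Proof of Theorem 3

We use the following result of Sinclair [15]. Consider an irreducible reversible finite chain with transition matrix $M$, stationary distribution $\pi$ and holding probabilities at least $1/2$. For each ordered pair of states fix a simple path $\gamma_{AB}$ of length at most $\ell$, and put
$$\rho=\max_{(Z_1,Z_2)}\ \frac1{\pi(Z_1)M(Z_1,Z_2)}\sum_{\gamma_{AB}\ni(Z_1,Z_2)}\pi(A)\pi(B),$$
where the maximum is over the transitions between distinct states. Then, from any start, the total variation distance to $\pi$ is at most $1/4$ at all times $t\ge\rho\ell\ln(4/\min\pi)$.

At temperature $T$ our chain is reversible with $\pi(A)\propto e^{F(A)/T}$. For a move $(Z_1,Z_2)$, let $Z$ be an endpoint with the smaller hypervolume. Then $\pi(Z_1)M(Z_1,Z_2)=\pi(Z)/(2s^2)$.

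Take the paths of Lemma 6. If $\gamma_{AB}$ uses this move, part (i) gives
$$\pi(A)\pi(B)\le e^{\Delta/T}\pi(Z)\pi(Z').$$
Summing over $(A,B)$, and using part (ii) and $\sum_{Z'}\pi(Z')=1$, we obtain
$$\rho\ell\le2s^2\cdot4m^4s^{4k}e^{\Delta/T}\cdot4m^3s=32\,m^7s^{4k+3}e^{\Delta/T}.$$

Since $T\ge T^*/2$, we have $F^*/T\le6m(\ln s)/\varepsilon$, and hence $\Delta/T\le96\Gamma m^\theta(\ln s)/\varepsilon$. There are at most $s^m$ populations, so
$$\ln(1/\min\pi)\le m\ln s+F^*/T\le7m(\ln s)/\varepsilon .$$
Together with $k\le6\Gamma m^\theta$ and $s\ge2$, these bounds give $\rho\ell\ln(4/\min\pi)\le(ms)^{C_n'm^\theta/\varepsilon}$ for a suitable $C_n'$.

Since $T\le T^*$, the stationary probability of $F<(1-\varepsilon)F^*$ is at most
$$s^me^{-\varepsilon F^*/T}\le s^{-2}\le\tfrac14 .$$
Adding the total variation error of $1/4$ completes the proof. ∎
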